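\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{The minimal dimension of firing rate models\\ for networks of noisy integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of variables needed by a firing rate model is determined asymptotically for a homogeneous network of leaky, perfect or exponential integrate-and-fire neurons. The network is described by its Fokker-Planck equation, with a regular initial density and without refractoriness, delays or a lower barrier. A model is any ordinary differential equation driven by the external input. It must reproduce the firing rate within $\varepsilon$ over a fixed finite time, for all continuous modulations of the input mean and variance in a fixed range, as long as the rate stays below a fixed ceiling. The least possible dimension is $(\pi^{-2}+o(1))\log^2(1/\varepsilon)$. The constant does not depend on the neuron model, the coupling strength or the input range, and no finite-dimensional model is exact. The optimum is attained by a sparse set of modes spread over all timescales. By contrast, for uncoupled neurons, a spectral truncation to $n$ modes with polynomially growing eigenvalues has an error no smaller than a negative power of $n$.
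\end{abstract}

Firing rate models replace the membrane potential density of a neuronal population by a few variables. For integrate-and-fire (IF) neurons, the spectral expansion of the Fokker-Planck (FP) equation \cite{MDG} has produced several such models \cite{Schaffer,Mattia,Augustin,Pietras,Vinci}, and the underlying operator has recently been studied rigorously \cite{Falorsi}. In particular, Mattia \cite{Mattia} obtained an equation of order $n$ for the firing rate $\nu(t)$ from the $n$ slowest modes, and treated coupling under a slowness hypothesis. Exact reductions are available for quadratic neurons with Lorentzian heterogeneity \cite{MPR}. With Gaussian noise, the accuracy of reduced models under time-varying input has been assessed by simulation. To my knowledge, it was not known how many variables a given accuracy requires. Here this number is found to leading order, on a finite time interval, with no slowness or weak-coupling hypothesis and with all nonlinear models allowed to compete.

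The closest mathematical results are linear. The linear response of an IF population to its mean input decays like the inverse square root of the frequency \cite{BCFA}. Singularities of this type lead to root-exponential rates in rational approximation \cite{Newman,Stahl} and in the spectra of Hankel matrices \cite{Widom}. For bilinear systems, balanced truncation bounds the error in terms of singular values, whose decay remains to be determined \cite{Redmann,BH}. What is shown below is that the rate suggested by the linear theory survives finite input amplitudes and recurrent feedback, and that no nonlinear model improves on it. Four known ideas enter the proof: the holomorphy of reachable states of the heat equation in a right angle \cite{MRR,DE}, quadrature of the Fourier integral of the heat kernel \cite{GL}, tapered clustering of quadrature nodes \cite{TNW}, and the use of the Borsuk-Ulam theorem for nonlinear widths \cite{DHM}.

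\section*{Setting and notation}

Let $x\ge0$ be the distance of the membrane potential from the emission threshold, and let $x=h>0$ be the reset. Primes denote space derivatives. The density obeys
\begin{equation}\label{FP}
\partial_t p=D\,p''+\big[(\gamma x+F(x)+\mu)\,p\big]'+\nu\,\delta_h,\qquad p(0,t)=0,\qquad p(\cdot,0)=p_0,
\end{equation}
where $\nu=DN$ and $N(t)=p'(0,t)$. The mean $\mu$ and the half-variance $D$ of the total current are
\[
(\mu,D)=I(t)+(J,K)\,\nu(t),\qquad J\in\mathbb R,\quad K\ge0 .
\]
The following is assumed throughout.
\begin{itemize}
\item[(A1)] $\gamma\ge0$, and $F$ is bounded and holomorphic for $\re x>-1$ and real on the real axis. This covers perfect and leaky neurons ($F$ constant) and exponential neurons with a finite cutoff ($F=c_0+c_1e^{-x/\Delta}$).
\item[(A2)] $p_0$ is a probability density, analytic at $x=0$, with $p_0(0)=0$, and $p_0''$ is a finite measure. Stationary densities and smooth densities with compact support in $(0,\infty)$ qualify.
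\item[(A3)] The external input $I=(\mu_e,D_e)$ is any continuous map from $[0,T]$, $0<T<\infty$, into a fixed rectangle $U=[\mu_-,\mu_+]\times[D_-,D_+]$ with $\mu_-<\mu_+$ and $0<D_-<D_+$.
\end{itemize}
The rate of a coupled network can blow up \cite{CCP}. A finite ceiling $\bar\nu$ is therefore fixed, subject only to $p_0'(0)<\bar\nu/(D_++K\bar\nu)$, which says that the initial rate lies below it. Let $T_I$ be the first time at which $\nu=\bar\nu$, or $T$ if there is none.

A \emph{model of dimension $n$} is a system
\begin{equation}\label{model}
\dot{\vec a}=\vec A(\vec a,I),\qquad \hat\nu=H(\vec a,I),\qquad \vec a(0)=\vec a_0\in\mathbb R^n,
\end{equation}
whose solutions exist on $[0,T]$ for all inputs. The field $\vec A$ is continuous and locally Lipschitz in $\vec a$, and $H$ is arbitrary. The \emph{error} of the model is $\sup_I\sup_{t\le T_I}|\hat\nu(t)-\nu(t)|$. The least dimension of a model with error at most $\varepsilon$ is denoted by $n(\varepsilon)$.

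Constants $C,c>0$ may depend on the data and on fixed angles and exponents. They never depend on the input, on $t\le T$, or on the large parameter $L$ used below. Put $\Sigma_\alpha=\{z:|\arg z|<\alpha\}$ and $G_\tau(z)=(4\pi\tau)^{-1/2}e^{-z^2/4\tau}$. The heat flow with an absorbing boundary is
\[
E_\tau f(z)=\int_0^\infty E_\tau(z,y)f(y)\,dy,\qquad E_\tau(z,y)=G_\tau(z-y)-G_\tau(z+y).
\]
Its flux is $(E_\tau f)'(0)=\int_0^\infty\omega_\tau f$, where $\omega_\tau(y)=yG_\tau(y)/\tau$ and $\int_0^\infty\omega_\tau=(\pi\tau)^{-1/2}$. If $|\arg(z^2/\tau)|$ stays below a fixed angle smaller than $\pi/2$, then
\begin{equation}\label{gauss}
|\partial_z^mG_\tau(z)|\le C|\tau|^{-(m+1)/2}e^{-c|z|^2/|\tau|}.
\end{equation}
Suppose that Cauchy's theorem allows the integration in $E_\tau f(z)$ to be moved to a polygonal path through $z$ whose sides all point within a fixed angle, smaller than $\pi/4$, of the positive axis. Then \eqref{gauss} applies to both $z-y$ and $z+y$, so for $\tau>0$
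\begin{equation}\label{heat}
|\partial_z^mE_\tau f(z)|\le C\tau^{-m/2}\sup_{\rm path}|f| .
\end{equation}

\section*{Minimal dimension of a differential equation for $\nu$}

\begin{theorem}
Assume (A1)--(A3), and fix any $J\in\mathbb R$, $K\ge0$ and any ceiling $\bar\nu$ as above. Then
\begin{equation}\label{law}
\boxed{\ \lim_{\varepsilon\to0}\frac{n(\varepsilon)}{\log^2(1/\varepsilon)}=\frac1{\pi^2}\ }
\end{equation}
Equivalently, the infimum of the errors of models of dimension $n$ is $\exp[-(\pi+o(1))\sqrt n\,]$. For $J=K=0$ the same holds without a ceiling.
\end{theorem}

Both inequalities are first proved for $J=K=0$ and $T_I=T$. Coupling is added afterwards.

\subsection*{Uncoupled IF neurons: a model with few variables}

The leak is removed by the usual dilation $P(x,t)=e^{-\gamma t}p(xe^{-\gamma t},t)$. This gives
\begin{equation}\label{scaled}
\partial_tP=d_tP''+B_tP,\qquad B_tP=(b_tP)'+d_tP'(0)\,\delta_{h_t},\qquad \nu=d_tP'(0,t),
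\end{equation}
where $d_t=D(t)e^{2\gamma t}$, $h_t=he^{\gamma t}$ and $b_t(x)=e^{\gamma t}[F(xe^{-\gamma t})+\mu(t)]$. Both $b_t$ and $b_t'$ are bounded for $\re x\ge0$. Write $E_{t,s}=E_\tau$ with $\tau=\int_s^td_r\,dr$, which is comparable to $t-s$. Solutions are understood in Duhamel's form
\begin{equation}\label{mild}
P(t)=E_{t,0}\,p_0+\int_0^tE_{t,s}\big[(b_sP(s))'+\nu(s)\delta_{h_s}\big]ds .
\end{equation}

Fix $0<\alpha<\alpha_1<\alpha_2<\alpha_3<\pi/4$ and $0<\eta<1/4$. Choose $x_0\in(0,h)$ such that $p_0$ is holomorphic near the disc $|z|\le2x_0$. Let $\lozenge$ be the rhombus $\{z\in\Sigma_{\alpha_3}:x_0-z\in\Sigma_{\alpha_3}\}$.

\begin{lemma}\label{reg}
Equation \eqref{scaled} has a unique solution with $P$ and $P'$ bounded, and $\nu$ is continuous. Each $P(\cdot,t)$ extends holomorphically to $\lozenge$. Moreover $|P|+|P'|\le C$ on $\lozenge\cup(0,\infty)$, and $|P'(x,t)-P'(0,t)|\le Cx^{1/2}$ for $x>0$.
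\end{lemma}

\begin{proof}
For $P$ holomorphic in $\lozenge$, let $\|P\|_1$ be the supremum of $|P|+|P'|$ over $\lozenge\cup(0,\infty)$. For $z\in\lozenge$ use the path $0\to z\to x_0\to\infty$. By \eqref{heat}, $\|E_{t,s}(b_sP)'\|_1\le C(t-s)^{-1/2}\|P\|_1$. An integration by parts, using $p_0(0)=0$, gives $\|E_{t,0}p_0\|_1\le C$.

The kernel $E_{t,s}\delta_{h_s}$ and each of its derivatives are bounded on the closure of $\lozenge$. For real $x$ put $\xi=x-h_t$. Since $|h_t-h_s|\le C\tau$,
\[
|G_\tau'(x-h_s)|\le C\tau^{-3/2}(|\xi|+\tau)e^{-c\xi^2/\tau},
\]
and the integral of this bound over $s$ is bounded uniformly in $\xi$. So the reset term in \eqref{mild} has norm at most $C_0\sup_{s\le t}|\nu(s)|$, while its derivative at $x=0$ is at most $C\int_0^t|\nu|$.

Regard \eqref{mild}, and $d_t$ times its derivative at $0$, as a map acting on pairs $(P,\nu)$. By these bounds it is a contraction in the norm $\sup_te^{-\lambda t}(\|P(t)\|_1+4C_0|\nu(t)|)$ for large $\lambda$, and it produces a continuous $\nu$. The same argument on the real axis alone gives uniqueness.

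It remains to prove the last estimate for $x<x_0$. There the initial and reset terms have bounded second derivatives. By \eqref{heat} the drift term contributes at most $C\int_0^t\min(s^{-1/2},x/s)\,ds\le Cx^{1/2}$.
\end{proof}

Errors will be measured only against holomorphic test functions. Let $X$ be the real Hilbert space of functions $q$ that are holomorphic in $\Sigma_{\alpha_3}$, real on the real axis, vanish at $+\infty$, and have finite norm
\[
\|q\|^2=\int_{\Sigma_{\alpha_3}}|q'(z)|^2\,|z|^{2\eta}e^{2|z|}\,d\mathrm{Area}(z).
\]
Apply the mean value property on discs of radius $c\min(1,|z|)$, and integrate from infinity. On any smaller sector this gives
\begin{equation}\label{point}
|q(z)|+\min(1,|z|)\,|q'(z)|\le C\|q\|\,|z|^{-\eta}e^{-|z|}.
\end{equation}
Call $f$ a \emph{source} if $f=g'$ on $(0,\infty)$ with $|g(x)|\le C_f(x^{1/2}+x)$. It defines an element of the dual space $X^*$, with norm $\|f\|_*$, by $\langle f,q\rangle=-\int_0^\infty gq'$. Bounded functions are sources, and so are finite measures supported away from $0$. For them $\langle f,q\rangle=\int_0^\infty fq$. Lemma~\ref{reg} shows that $P''$ is a source, with $\|P''\|_*\le C$.

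Put $\varpi(t)=t^{\eta/2-1}$, and let $*$ denote convolution on $[0,t]$. The singular Gronwall inequality will be used in the following form: if $\phi\ge0$ is bounded and $\phi\le\rho+C\varpi*\phi$ with $\rho\ge0$, then $\varpi*\phi\le C'\varpi*\rho$. It follows by iteration, because $\sum_{m\ge1}C^{m-1}\varpi^{*m}\le C'\varpi$ on $(0,T]$.

\begin{lemma}\label{stab}
Let $Z(t)=\int_0^tE_{t,s}\varphi(s)\,ds$, where the $\varphi(s)$ are sources with a common constant $C_\varphi$. If $\|\varphi(t)\|_*\le\|B_tZ(t)\|_*+\rho(t)$ with $\rho\ge0$, then $|Z'(0,t)|\le C(\varpi*\rho)(t)$, where $C$ does not depend on $C_\varphi$.
\end{lemma}

\begin{proof}
A source satisfies $|E_\tau\varphi(x)|\le CC_\varphi\tau^{-3/4}x$. Together with \eqref{point}, this justifies the exchanges of integrals and the differentiation at $0$ below. By the symmetry of the kernel,
\[
(E_\tau\varphi)'(0)=\langle\varphi,\omega_\tau\rangle,\qquad
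\langle B_tE_\tau\varphi,q\rangle=\big\langle\varphi,\,-E_\tau(b_tq')+d_t\,q(h_t)\,\omega_\tau\big\rangle .
\]
From $|\omega_\tau'(z)|\le C\tau^{-3/2}e^{-c|z|^2/\tau}$ one gets $\|\omega_\tau\|\le C\varpi(\tau)$.

To estimate $E_\tau(b_tq')$ at $z\in\Sigma_{\alpha_3}$, rotate the integration to the ray through $z$. The kernel is odd in $y$, so on this ray
\[
|\partial_zE_\tau(z,y)|\le C\tau^{-1}\min(1,|y|/\sqrt\tau)\,e^{-c(|z|-|y|)^2/\tau}.
\]
In polar coordinates the norm of $X$ carries the weight $(|z|^{1/2+\eta}e^{|z|})^2$. Since $1/2+\eta<1$,
\[
\Big|\frac zy\Big|^{1/2+\eta}\min\Big(1,\frac{|y|}{\sqrt\tau}\Big)\le1+\frac{\big||z|-|y|\big|}{\sqrt\tau}.
\]
This factor and $e^{|z|-|y|}$ are absorbed by the Gaussian. Young's inequality on each ray, followed by integration over the angle, gives $\|E_\tau(b_tq')\|\le C\tau^{-1/2}\|q\|$. Hence
\[
\|B_tZ(t)\|_*+|Z'(0,t)|\le C\,(\varpi*\|\varphi\|_*)(t),
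\]
and Gronwall's inequality concludes the proof.
\end{proof}

The next lemma selects the modes. The source and the test function are both holomorphic in almost a right angle at the threshold, and both facts are needed to reach the constant in \eqref{law}.

\begin{lemma}\label{sample}
For large $L$ there are at most $L^2/(4\pi\alpha)+CL\log L$ numbers $k_j>0$ such that $V=\operatorname{span}\{\sin k_jx\}$ has the following property. Let $f$ be real, let it extend from $(0,x_0)$ holomorphically to $\lozenge$ with $|f|\le1$, and let it be a measure on $[x_0,\infty)$ with $\int_{[x_0,\infty)} e^{-x/2}|f|\le1$. Then its distance from $V$ in $X^*$ is at most $Ce^{-(1-\eta)L}$.
\end{lemma}

\begin{proof}
By duality it suffices to bound $\langle f,q\rangle$ when $\|q\|\le1$ and $\hat q(k)=\int_0^\infty q(x)\sin kx\,dx$ vanishes at all $k_j$. Split the sine into $e^{\pm ikx}$ and rotate the two integrals to $\arg x=\pm\alpha_2$. By \eqref{point}, $\hat q$ is holomorphic in $\Omega=\Sigma_{\alpha_1}\cup\{|k|<1/2\}$, and there $|\hat q(k)|\le C(1+|k|)^{\eta-1}$.

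\emph{Slow modes.} Place $\lceil C_1L\rceil$ nodes in each interval $[2^m,2^{m+1})$ with $0\le m\le3\log_2L$. Let $k\in\overline{\Sigma_\alpha}$ with $|k|\le L^3$. The Green function of $\Omega$ between $k$ and any point of the interval nearest to $|k|$ is at least some $c>0$. For $|k|\le2$ this follows by compactness. Otherwise it follows by comparison with $\Sigma_{\alpha_1}$, which is scale invariant. Each zero in that interval therefore lowers the bound on $|\hat q(k)|$ by a factor $e^{-c}$. With $C_1=4/c$,
\begin{equation}\label{small}
|\hat q(k)|\le Ce^{-4L}\qquad(k\in\overline{\Sigma_\alpha},\ |k|\le L^3).
\end{equation}

For $\im z>0$ let $q_+(z)=\frac2\pi\int_0^\infty\hat q(k)e^{ikz}dk$. Rotating $k$ to $\arg k=\alpha$ continues $q_+$ across the positive axis. There $q=\im q_+$, by Fourier inversion in $L^2$. In the closed first quadrant the rotated integral gives $|q_+(z)|\le C|z|^{-\eta}$. By \eqref{small} it also gives $|q_+(z)|\le Ce^{-3L}$ when $|z|\ge x_0/2$. Combining this with \eqref{point} yields $|q(x)|\le Ce^{-3L/2}e^{-x/2}$ for $x\ge x_0$. So $[x_0,\infty)$ contributes $O(e^{-L})$ to $\langle f,q\rangle$.

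What remains is $\im\int_0^{x_0}fq_+$. Move this integral to the path $0\to z_1\to x_0$, where $z_1=\frac{x_0}2(1+i\tan\alpha_1)$. The second side contributes $O(e^{-3L})$. The first contributes
\[
\frac2\pi\int_0^\infty\hat q(k)\psi(k)\,dk,\qquad\psi(k)=\int_0^{z_1}f(z)e^{ikz}dz ,
\]
and $|\psi(k)|\le C/(1+|k|)$ on $\overline{\Sigma_\alpha}$. By \eqref{small} the range $k\le1$ is negligible. Setting $Y(w)=e^w\hat q(e^w)\psi(e^w)$, it remains to bound $\int_0^\infty Y\,dw$, where
\[
|Y(w)|\le Ce^{-(1-\eta)\re w}\qquad(\re w\ge0,\ |\im w|\le\alpha).
\]

\emph{Fast modes.} Let $\phi(w)=\pi+(Lw-w^2/2)/\alpha$. Since $\phi(L-1)-\phi(L-4)>2\pi$, there is $L_1\in[L-4,L-1]$ with $e^{i\phi(L_1)}=-1$. Add the nodes
\begin{equation}\label{nodes}
k=e^w,\qquad0<w<L_1,\qquad\phi(w)\in2\pi\mathbb Z .
\end{equation}
There are at most $L^2/(4\pi\alpha)$ of them. For real $r$ and $s$,
\[
\phi(r+is)=\phi(r)+\frac{s^2}{2\alpha}+i\,\frac s\alpha(L-r).
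\]
So in the rectangle $0\le r\le L_1$, $|s|\le\alpha$, the zeros of $1-e^{\pm i\phi}$ are real and simple, and $Y$ vanishes at all of them. Both terms in
\[
Y=\frac{Y}{1-e^{-i\phi}}+\frac{Y}{1-e^{i\phi}}
\]
are therefore holomorphic there. Move the integral over $[0,L_1]$ of the first term to the upper half of the boundary of the rectangle, and that of the second to the lower half.

On the horizontal sides the denominator has modulus at least $e^{L-r}/2$. These sides give at most $C\int_0^Le^{-(1-\eta)r}e^{r-L}dr\le Ce^{-(1-\eta)L}$. On the vertical sides $\re e^{\pm i\phi}<0$, because $s^2/2\alpha<\pi/2$, so the denominator has modulus at least $1$. The left side is then negligible by \eqref{small}. The right side and the tail $w>L_1$ give $O(e^{-(1-\eta)L})$.
\end{proof}

The sines are linearly independent in $X^*$, as testing against the functions $x^me^{-2x}$ shows. Let $Q$ be the orthogonal projection of $X^*$ onto $V$, and let $Q_jf$ be the coefficient of $\sin k_jx$ in $Qf$. With $\hat P=p_0+\sum_ja_j\sin k_jx$ and $\vec a(0)=0$, the model is
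\begin{equation}\label{reduced}
\boxed{\ \dot a_j=-d_tk_j^2\,a_j+Q_j\big(B_t\hat P+d_tp_0''\big),\qquad
\hat\nu=d_t\Big(p_0'(0)+\sum_jk_ja_j\Big)\ }
\end{equation}
The right-hand side is affine in $\vec a$, affine in $(\mu,D)$, and locally Lipschitz in its explicit dependence on $t$. Adding $t$ as one more variable puts it in the form \eqref{model}.

Let $f(t)=B_tP+d_tp_0''$, so that $P(t)=p_0+\int_0^tE_{t,s}f(s)\,ds$. By Lemma~\ref{reg} and (A2), $f(t)/C$ satisfies the hypotheses of Lemma~\ref{sample}. Since $E_\tau\sin kx=e^{-k^2\tau}\sin kx$, the difference $Z=\hat P-P$ has the form required in Lemma~\ref{stab}, with
\[
\varphi=QB_tZ+(Q-1)f .
\]
As $\|Q\|=1$, the two lemmas give $|\hat\nu-\nu|\le Ce^{-(1-\eta)L}$ for every input. Hence
\[
\limsup_{\varepsilon\to0}\frac{n(\varepsilon)}{\log^2(1/\varepsilon)}\le\frac1{4\pi\alpha(1-\eta)^2}.
\]
Letting $\alpha\to\pi/4$ and $\eta\to0$ proves the upper bound in \eqref{law}.

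\subsection*{Uncoupled IF neurons: no model with fewer variables}

The lower bound comes from a large family of brief, weak stimuli that the later firing rate tells apart. Only the equation near the threshold is used. Time is measured in units such that the constant value of $D$ is $1$.

\begin{proposition}\label{family}
Let $b,p_*\in C^\infty[0,x_0]$ with $p_*(0)=0$ and $N_*=p_*'(0)>0$. Fix $0<\eta<1/4$ and put $\delta=e^{-\eta L}$. For each smooth $u$ supported in $(-\delta^2,0)$ with $|u|\le1$, let $p_u$ solve
\[
\partial_tp=p''+[(b(x)+u(t))p]',\qquad p(0,t)=0,\qquad p(\cdot,-\delta^2)=p_*
\]
on $[0,x_0]\times[-\delta^2,\delta^2]$, with $|p_u|+|p_u'|\le C$. Put $N_u(t)=p_u'(0,t)$. Then $|N_u-N_*|\le C\delta$ for large $L$. Moreover, there is a linear family $u_\xi$ of smooth functions supported in $(-\delta^2,0)$, indexed by a real normed space of dimension $(1+o(1))(1-3\eta)^2L^2/\pi^2$, such that, uniformly for $\|\xi\|=1$,
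\[
\sup|u_\xi|=o(1),\qquad\sup_{0<t\le\delta^2}|N_{u_\xi}(t)-N_{-u_\xi}(t)|\ge e^{-L}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: localization.} Fix an integer $m\ge4/\eta$. Let $\tilde b$ and $\tilde p_*$ be polynomials times $e^{-x}$ that agree with $b$ and $p_*$ to order $m+1$ at $0$. Let $\tilde p_u$ solve the same problem with these data on the whole half-line. Take a smooth cutoff $\chi$ supported in $[0,x_0)$ and equal to $1$ near $0$. Then $Z=\chi p_u-\tilde p_u$ satisfies
\[
\partial_tZ=Z''+[(\tilde b+u)Z]'+O(x^m),\qquad Z(0,t)=0,
\]
and initially $|Z|+|Z'|=O(x^m)$. Since $y+\delta\le(x+\delta)(1+|x-y|/\delta)$, the bounds \eqref{heat} remain valid for $\tau\le2\delta^2$ in the supremum norm with weight $(x+\delta)^{-m}$. The weighted supremum $M$ of $|Z|+|Z'|$ therefore satisfies $M\le C+C\delta M$. It follows that $|Z'(0,t)|\le C\delta^m\le Ce^{-4L}$. This error is negligible below, so $p_u$ is replaced by $\tilde p_u$ and the tildes are dropped.

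\emph{Step 2: the nonlinear part of the response in complex time.} With $f_*=p_*''+(bp_*)'$, the function $Z=p_u-p_*$ solves
\begin{equation}\label{Z}
Z(t)=\int_{-\delta^2}^tE_{t-s}\big[f_*+u(s)p_*'+((b+u(s))Z(s))'\big]ds .
\end{equation}
Let $\beta=\pi-\eta$. By \eqref{heat}, Picard iteration converges on a sector of half-angle between $\beta/4$ and $\pi/4$, and gives $|Z|+|Z'|\le C\delta$ there. In particular $|N_u-N_*|\le C\delta$.

All space integrals may now be taken along the ray $\arg z=\beta/4$. On this ray \eqref{Z} makes sense for complex times
\[
t\in S=\{0<|t|\le\delta^2,\ 0\le\arg t\le\beta\},
\]
with $s$ running along $[-\delta^2,0]\cup[0,t]$ and $u=0$ on the second segment. Indeed $0\le\arg(t-s)\le\beta$, so $|\arg[(z\pm y)^2/(t-s)]|\le\beta/2<\pi/2$ and \eqref{gauss} applies. Also, $|t-s|$ is comparable to the length of the path from $s$ to $t$. The iteration thus converges with the same bound $C\delta$. Its limit is continuous on $S$, holomorphic inside, and equal to the previous solution for real $t$.

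Differentiating \eqref{Z} at $z=0$ gives, for real $t\ge0$,
\begin{equation}\label{split}
N_u(t)=N^0(t)+N_*\int_0^{\delta^2}\frac{u(-\tau)\,d\tau}{\sqrt{\pi(t+\tau)}}+R_u(t).
\end{equation}
Here $N^0$ does not depend on $u$, and
\[
R_u(t)=\int_{-\delta^2}^t\!\int\omega_{t-s}(z)\big[u(s)(p_*'(z)-N_*)+((b+u(s))Z)'(z,s)\big]dz\,ds
\]
extends to $S$. The bracket is $O(\delta+|z|)$, and
\[
\int(\delta+|z|)\,|\partial_\tau^l\omega_\tau(z)|\,|dz|\le C\delta|\tau|^{-1/2-l}\qquad(l=0,1)
\]
for the values of $\tau$ involved. Therefore
\begin{equation}\label{rem}
|R_u(t)-R_u(0)|\le C\delta\int_0^\infty\min\big(\tau^{-1/2},|t|\tau^{-3/2}\big)d\tau\le C\delta|t|^{1/2}\qquad(t\in S).
\end{equation}

\emph{Step 3: wave packets in $w=\log t$.} Put $W=L^{5/6}$ and $W_0=L^{2/3}$. Let $j$ label the pairs
\[
(w_j,\kappa_j)\in(W+4W_0)\mathbb Z\times\tfrac{2\pi}W\mathbb Z,\qquad
w_j\le-4\eta L,\quad\kappa_j>0,\quad\tfrac12|w_j|+\pi\kappa_j\le(1-\eta)L .
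\]
They fill a triangle of area $(1-3\eta)^2L^2/\pi$ with cells of area $2\pi(1+o(1))$. The complex vectors $\xi=(\xi_j)$, with $\|\xi\|=\max|\xi_j|$, therefore form a real space of the stated dimension. Set
\[
s_j=\exp\big(w_j/2-\pi\kappa_j-\eta L/4\big)\ge e^{-(1-3\eta/4)L}.
\]
Let $\Theta_W$ be the indicator of $[-W/2,W/2]$ convolved with $\pi^{-1/2}e^{-w^2}$. Define signals $\ell_j$ and functionals $\Lambda_j$ by
\[
\ell_j(e^w)=\Theta_{W+2W_0}(w-w_j)e^{-i\kappa_jw},\qquad
\Lambda_j\ell=\frac1W\int_{-\infty}^{-2\eta L}\ell(e^w)\,\Theta_W(w-w_j)\,e^{i\kappa_jw}dw .
\]
Then $|\Lambda_j\ell|\le\sup_{(0,\delta^2]}|\ell|$. The Fourier transform of $\Theta_W$ vanishes at the nonzero multiples of $2\pi/W$, and the windows have Gaussian edges. Hence
\begin{equation}\label{biorth}
|\Lambda_j1|+|\Lambda_j\ell_l-\delta_{jl}|+|\Lambda_j\overline{\ell_l}|\le Ce^{-cL^{4/3}}.
\end{equation}

In $\Lambda_j(R_u-R_u(0))$ move the contour to $\im w=\beta$. For real $w$ and $s$ one has $|\Theta_W(w+is)|\le e^{s^2}\Theta_W(w)$, so the vertical piece at $\re w=-2\eta L$ is $O(e^{-cL^2})$. From \eqref{rem}, \eqref{biorth} and $\kappa_j\le L/\pi$,
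\begin{equation}\label{remsmall}
|\Lambda_jR_u|\le\delta\,e^{w_j/2-\beta\kappa_j+o(L)}\le s_j\,e^{-\eta L(3/4-1/\pi)+o(L)}=o(s_j),
\end{equation}
uniformly in $j$ and $u$.

\emph{Step 4: the stimuli.} For $-1/2<\re\zeta<0$, Euler's beta integral gives
\[
\int_0^\infty\frac{\tau^{\zeta-1/2}\,d\tau}{\sqrt{\pi(t+\tau)}}=\frac{\Gamma(\zeta+\frac12)\Gamma(-\zeta)}{\pi}\,t^\zeta .
\]
Put
\[
M_j(\zeta)=\int_{\mathbb R}\ell_j(e^w)e^{-\zeta w}dw,\qquad
v_j(\tau)=\frac1{2i}\int_{\re\zeta=\sigma}\frac{M_j(\zeta)\,\tau^{\zeta-1/2}}{\Gamma(\zeta+\frac12)\Gamma(-\zeta)}\,d\zeta .
\]
On a fixed line $\zeta=\sigma+is$ one has $|M_j(\zeta)|\le e^{-\sigma w_j+o(L)}e^{-(s+\kappa_j)^2/4}$. By Stirling's formula, the reciprocal of the gamma factors is $O((1+|s|)^{1/2}e^{\pi|s|})$. The integrand is entire, so $v_j$ does not depend on $\sigma$. Taking $\sigma=-1/4$ and inverting the transform gives
\[
\int_0^\infty\frac{v_j(\tau)\,d\tau}{\sqrt{\pi(t+\tau)}}=\ell_j(t).
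\]
For every fixed real $\sigma$ the same bounds give
\begin{equation}\label{vj}
s_j|v_j(\tau)|\le e^{-\eta L/4+o(L)}\,(\tau e^{-w_j})^{\sigma-1/2}.
\end{equation}

Let $0\le\chi_1\le1$ be smooth, supported in $(0,\delta^2)$ and equal to $1$ on $[e^{-8L},\delta^2/2]$. Define
\[
u_\xi(-\tau)=\chi_1(\tau)\,\re\sum_j\xi_js_jv_j(\tau).
\]
Let $\|\xi\|=1$. By \eqref{vj} with $\sigma=1/2$, $\sup|u_\xi|=o(1)$. The integral in \eqref{split} equals $\re\sum_j\xi_js_j\ell_j(t)+O(e^{-4L})$. To see this, use $\sigma=1/2$ for $\tau<e^{-8L}$. For $\tau>\delta^2/2$ use a sufficiently negative $\sigma$ together with $e^{-w_j}\ge\delta^{-4}$.

Finally choose $j$ with $|\xi_j|=1$. By \eqref{split}, \eqref{biorth} and \eqref{remsmall},
\[
\Lambda_j\big(N_{u_\xi}-N_{-u_\xi}\big)=N_*\xi_js_j+o(s_j),
\]
whose modulus exceeds $e^{-L}$ for large $L$.
\end{proof}

Now hold the input at the center of $U$ up to a time $t_1\in(0,T)$. By parabolic boundary regularity, $p_*=p(\cdot,t_1)$ is smooth on $[0,x_0]$. By the strong maximum principle and Hopf's lemma, $N_*>0$. Relabel time so that $t_1$ becomes $-\delta^2$, and add $u_\xi$ to the mean input. For large $L$ these inputs are admissible, and Lemma~\ref{reg} supplies the bound required in Proposition~\ref{family}.

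Suppose that a model has dimension smaller than that of the space of the $\xi$. Its state at time $0$ is a continuous function of $\xi$. By the Borsuk-Ulam theorem, it takes the same value at two antipodal unit vectors $\pm\xi$. The two inputs agree from time $0$ on, so the two model outputs do too. The true rates differ by at least $e^{-L}$ at some later time. The error of the model is therefore at least $e^{-L}/2$. Thus
\[
\liminf_{\varepsilon\to0}\frac{n(\varepsilon)}{\log^2(1/\varepsilon)}\ge\frac{(1-3\eta)^2}{\pi^2},
\]
and $\eta\to0$ completes the proof for uncoupled neurons.

The stimuli are smooth and vanish near time $0$. So this lower bound also holds when $\vec A$ and $H$ depend on finitely many time derivatives of the input, as happens in expansions on a moving basis.

\subsection*{A recurrent network of IF neurons}

Write $N[\mathcal I]$ for the function $N$ of an uncoupled population with input $\mathcal I=(\mu,D)$. For two inputs in a compact rectangle with $D>0$, let $P_1$ and $P_2$ solve \eqref{scaled}. Their difference $Z$ has the form required in Lemma~\ref{stab}, for the coefficients of the first input, with
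\[
\varphi=B^{(1)}_tZ+(d_t^{(1)}-d_t^{(2)})P_2''+(B_t^{(1)}-B_t^{(2)})P_2 .
\]
By Lemma~\ref{reg}, the last two terms have norm at most $C|\mathcal I_1(t)-\mathcal I_2(t)|$ in $X^*$. Hence
\begin{equation}\label{lip}
\big|N[\mathcal I_1]-N[\mathcal I_2]\big|\le C\,\varpi*|\mathcal I_1-\mathcal I_2| .
\end{equation}

For $0\le N\le\bar\nu/(D_e+K\bar\nu)$, let $\Psi(N,D_e)$ be the solution $\nu\in[0,\bar\nu]$ of $\nu=(D_e+K\nu)N$. Extend it by $0$ and $\bar\nu$ outside this range. The function $\Psi$ is uniformly Lipschitz in $N$, and
\[
\mathcal I(N,I)=I+(J,K)\,\Psi(N,D_e)
\]
takes values in a compact rectangle $U'$ on which $D>0$. By \eqref{lip} and Picard iteration, the equation $N=N[\mathcal I(N,I)]$ has a unique continuous solution on $[0,T]$. Up to time $T_I$ this is the solution of the network, and $\nu=\Psi(N,D_e)$.

\emph{Upper bound.} Take the model \eqref{reduced} with error $\varepsilon$ for inputs in $U'$. The quantity $\hat N=e^{2\gamma t}(p_0'(0)+\sum_jk_ja_j)$ is a function of its state alone. Drive the model by $\hat{\mathcal I}=\mathcal I(\hat N,I)$ and let its output be $\Psi(\hat N,D_e)$. The result has the form \eqref{model} and the same dimension. Its solutions are global because $\hat{\mathcal I}$ stays in $U'$. By \eqref{lip},
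\[
|\hat N-N|\le|\hat N-N[\hat{\mathcal I}]|+|N[\hat{\mathcal I}]-N|\le C\varepsilon+C\varpi*|\hat N-N| .
\]
Gronwall's inequality bounds the error by $C\varepsilon$. The constant factor does not affect \eqref{law}.

\emph{Lower bound.} The external input can be used to cancel the feedback. Let $I_c$ be the center of $U$, let $\nu_c<\bar\nu$ be the initial rate under that input, and put $\mathcal I_0=(\mu_0,D_0)=I_c+(J,K)\nu_c$. The rate $\nu_0=D_0N[\mathcal I_0]$ is continuous and starts at $\nu_c$. Choose $t_1>0$ so small that, on $[0,t_1]$, $\nu_0<\bar\nu$ and $\mathcal I_0-(J,K)\nu_0$ lies in the interior of $U$. Apply Proposition~\ref{family} at $t_1$, with the same time conventions as before, and set
\[
\mathcal I_\xi=\mathcal I_0+(u_\xi,0),\qquad\nu_\xi=D_0N[\mathcal I_\xi],\qquad I_\xi=\mathcal I_\xi-(J,K)\nu_\xi .
\]
Keep $I_\xi$ constant after time $\delta^2$. For large $L$, the bounds $\sup|u_\xi|=o(1)$ and $|N_u-N_*|\le C\delta$ show that $I_\xi$ is admissible and that $\nu_\xi\le\bar\nu-c$ up to time $\delta^2$. Up to that time the network driven by $I_\xi$ fires at rate $\nu_\xi$. By \eqref{lip}, $I_\xi$ depends continuously on $\xi$.

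Suppose that a model has error at most $\varepsilon$, with $\varepsilon$ small, and that $n+1$ is smaller than the dimension of the space of the $\xi$. Apply the Borsuk-Ulam theorem to the pair $(\vec a,\nu_\xi)$ at time $0$. It gives a unit vector $\xi$ such that $I_\xi$ and $I_{-\xi}$ lead to the same model state and take the same value at that time. Let $I^\sharp$ be the continuous input equal to $I_{-\xi}$ before time $0$ and to $I_\xi$ afterwards, and let $\nu^\sharp$ be the true rate under it.

After time $0$ the model gives the same output for $I^\sharp$ and $I_\xi$. So $|\nu^\sharp-\nu_\xi|\le2\varepsilon$ until the ceiling is reached, and therefore on all of $[0,\delta^2]$. On this interval the total current under $I^\sharp$ is $\mathcal I_0+(J,K)(\nu^\sharp-\nu_\xi)$, which differs from $\mathcal I_{-\xi}$ by $O(\varepsilon)$. Before time $0$ the two total currents coincide. By \eqref{lip}, $|\nu^\sharp-\nu_{-\xi}|\le C\varepsilon$, and hence $|\nu_\xi-\nu_{-\xi}|\le C\varepsilon$ on $[0,\delta^2]$. Proposition~\ref{family} then forces $\varepsilon\ge ce^{-L}$. This gives the lower bound as before, and the Theorem is proved. \qed

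\subsection*{The case of a truncation to the slowest modes}

For uncoupled neurons under constant input, the equation of order $n$ derived in \cite{Mattia} can be written as
\begin{equation}\label{trunc}
\prod_{j=1}^n\big(1-\lambda_j^{-1}\partial_t\big)\,\hat\nu=\Phi ,
\end{equation}
where $\Phi$ is the stationary rate and the $\lambda_j$ are eigenvalues of the FP operator. However such an equation is extended to varying inputs, its accuracy is limited by the size of the eigenvalues it retains.

\begin{proposition}\label{slow}
Assume (A1)--(A3) with $J=K=0$ and no ceiling. Suppose that the output of a model solves \eqref{trunc} on every interval of constant input, where $\Phi$ and $\lambda_j$ may depend on that input and $|\lambda_j|\le\lambda_{\max}$. Then its error is at least $c\,n^{-6}(1+\lambda_{\max})^{-1/2}$, with $c$ independent of the model.
\end{proposition}

\begin{proof}
Hold the input at the center of $U$ up to time $t_1$. Then raise $\mu$ by a small fixed amount $u_0$ along a smooth ramp of duration $t_r$. The real-time estimates in Steps 1 and 2 above use only $|u|\le1$. Apply them with $\delta^2=t$, and note that $f_*(0)=\partial_tp(0,t_1)=0$. In units with $D=1$ they give
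\[
\nu(t_1+t)=N_*+2N_*u_0\sqrt{t/\pi}+O(t)+O(\sqrt{t_r}).
\]
Measure time from the end of the ramp. Put $m=n+1$ and
\[
\psi(t)=\frac{[t(t-\tau)]^m}{m!\,\tau^m},\qquad\phi=\partial_t\prod_{j=1}^n(\partial_t+\lambda_j)\,\psi .
\]
Integration by parts gives $\int_0^\tau\phi=\int_0^\tau\phi\,\hat\nu=0$. By Rodrigues' formula, $\psi^{(m)}$ is the Legendre polynomial of degree $m$ on $[0,\tau]$. It is bounded by $1$, and
\[
\Big|\int_0^\tau\sqrt t\,\psi^{(m)}dt\Big|=\frac{2\tau^{3/2}}{(2m-1)(2m+1)(2m+3)} .
\]
Since $|\psi^{(m-l)}|\le\tau^l$, one has $|\phi-\psi^{(m)}|\le2n\lambda_{\max}\tau$ whenever $n\lambda_{\max}\tau\le1$. Test $\nu-\hat\nu$ against $\phi$ and let $t_r\to0$. The error is then at least
\[
\sqrt\tau\,\big(cn^{-3}-Cn\lambda_{\max}\tau-C\sqrt\tau\big).
\]
The claim follows on taking $\tau=c'n^{-6}/(1+\lambda_{\max})$ with $c'$ small.
\end{proof}

Whenever the first $n$ eigenvalues grow at most polynomially in $n$, the truncation thus needs a number of variables that is at least a power of $1/\varepsilon$. The sparse modes \eqref{nodes} reach the same worst-case accuracy with about $\pi^{-2}\log^2(1/\varepsilon)$ variables. This comparison concerns arbitrarily fast inputs and does not conflict with the success of few-mode models for slow ones.

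Two questions are left open. The constant in the error bound for \eqref{reduced} depends on $T$, so only the lower bound is proved for an infinite time interval. Also, Proposition~\ref{family} is unaffected by a refractory period or by a lower reflecting barrier, such as that of the VIF neuron in \cite{Mattia}, but the matching upper bound has not been proved in those cases.

\end{document}
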